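# Instance Space of the Linear Ordering and Travelling Salesman Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ferreira and Fontanari asked how many random configurations can be made simultaneously optimal by choosing the instance of an optimization problem, and computed this capacity for number partitioning. We treat two NP-hard problems on permutations, with arbitrary real instances and independent uniform configurations. For the linear ordering problem on $N$ items, the capacity lies between $cN/(\log N\log\log N)$ and $CN/\log N$. The lower bound is for exact global optima, while above the upper bound even local optimality is impossible. In the lower range, the pairwise vote shares of random voters confine every ballot to a polylogarithmic neighbourhood of a true one, up to cyclic rotation. For the symmetric travelling salesman problem the capacity is $(1+o(1))N\log N$, and with high probability the last nontrivial instance disappears exactly when the tours have used every edge.

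## I. Introduction

The statistical mechanics of optimization usually fixes a random instance and looks for its ground states. Following Gardner's work on neural networks [2], Ferreira and Fontanari [1] exchanged the two roles. They fixed $P$ random partitions and looked for instances of the number partitioning problem that make all of them perfect. For unbiased partitions they found the capacity $P=N/2$, in agreement with the theorems of Wendel and Füredi [3]. They closed by proposing the same analysis for optimization problems in general.

Number partitioning is special in that a perfect partition certifies its own optimality, through one linear equation. In general a configuration must be compared with all of its competitors. For an NP-hard problem, no usable description of the resulting cone of instances is known. Here we carry out the proposal for two such problems.

An instance of the *linear ordering problem* is a real antisymmetric $N\times N$ matrix $A$. A configuration is a ranking $\sigma$, which puts item $i$ in place $\sigma(i)$, and one maximizes
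$$F(\sigma)=\sum_{\sigma(i)<\sigma(j)}A_{ij}.$$
This is also known as the weighted Kemeny ranking or feedback arc set problem. Only $A=0$ makes $F$ constant. We call $P$ independent uniform rankings $\pi_1,\dots,\pi_P$ the *patterns*. "With high probability" (whp) refers to $N\to\infty$.

**Theorem 1.** *There are absolute constants $c,C>0$ with the following properties.*

*(a) If $1\le P\le cN/(\log N\log\log N)$, then whp some instance $A\ne0$ has all $P$ patterns as global maximizers. Moreover, every global maximizer of this instance is obtained from a pattern by a cyclic rotation, followed by moving each item at most $\log^2N$ places around the circle.*

*(b) If $P\ge CN/\log N$, then whp, for every $A\neq0$, some pattern is strictly improved by relocating a single item.*

The capacity is therefore $N/(\log N)^{1+o(1)}$. A factor $\log\log N$ remains between the two bounds. Geometrically, the theorem locates the number of random vertices that lie on a common proper face of the linear ordering polytope [4].

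It also says what pairwise vote shares reveal about ballots, since the mean of $F$ under a distribution on rankings depends only on those shares. In range (a), any distribution with the same shares as the patterns is supported on the rankings described there. In range (b), the shares lie in the interior of the polytope, so they are reproduced by a distribution that charges all $N!$ rankings.

An instance of the *travelling salesman problem* is a real symmetric distance matrix. Call it nontrivial if its tours do not all have the same length.

**Theorem 2.** *Draw independent uniform tours on $N$ cities one at a time. Whp, some nontrivial instance makes the first $P$ tours optimal exactly as long as they leave an edge unused. For $P=\lfloor N\log N+xN/2\rfloor$, the probability that such an instance exists tends to $1-\exp(-e^{-x}/2)$.*

Faces spanned by random vertices have been studied for random 0/1 polytopes [5], and for the cut polytope through its semidefinite relaxation [6]. The closest result we know for rankings is that of Farias, Jagabathula and Shah [7]. They recover a sparse distribution on $o(\log N)$ random rankings from its pairwise shares. Their recovery is exact, whereas ours is approximate and reaches almost linearly many rankings. Part (b) has an analogue for random walks in general position [8], an assumption that fails here.

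The proof of (a) starts from the Hebb rule and has to exclude its spurious mixture states [9]. Other borrowed ideas are credited where they appear. We use freely the inequalities of Chernoff, Bernstein and McDiarmid, symmetrization, and the Vapnik–Chervonenkis uniform law [14].

Section II proves Theorem 1(b). Section III excludes mixture states in a continuum model. Section IV constructs the instance, and Sec. V proves that the patterns maximize it. Section VI proves Theorem 2, and Sec. VII concludes.

Throughout, $L=\log N$, and $c,C$ are positive absolute constants. We generate $\pi_l$ by sorting independent uniform variables $x_{1l},\dots,x_{Nl}\in[0,1)$, and write $x_i=(x_{il})_{l\le P}$.

## II. Upper bound on the capacity

It suffices to take $P=\lceil CN/L\rceil$. We fix an item $i$ and show that, with probability $1-o(1/N)$, stability under relocations of $i$ forces the row $a=(A_{ij})_{j\ne i}$ to vanish.

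Except with probability $e^{-cP}$, there are $P'=\lceil P/4\rceil$ patterns with $x_{il}\in[1/3,2/3]$. Condition on $x_i$ and keep only these. Put $u_{jl}=x_{jl}-x_{il}$, $s_t=4^{-t}/3$ and $T=\lfloor L/6\rfloor$, so that $s_T\ge N^{-1/4}$ for large $N$. Moving $i$ to the right and to the left shows that stability requires
$$S_{lt}(a):=\sum_ja_j\,\mathrm{sgn}(u_{jl})\,1[|u_{jl}|\le s_t]\ge0\qquad(0\le t<T).\tag{1}$$
By Chernoff's bound, we may assume that each sum has at most $4Ns_t$ terms.

*A net.* If (1) has a nonzero solution, then by Cramer's rule it has an integer one with entries of modulus at most $N!$. Call its $\lceil N/L\rceil$ largest entries the head, and round them to $O(L)$ binary digits, with relative error at most $N^{-2}$.

Let the remaining entries have Euclidean norm in $[\tau,2\tau)$, with $\tau$ a power of two, or put $\tau=0$ if they vanish. As in [11], round them independently and without bias to multiples of $\tau/(50\sqrt N)$. Taking expectations, some outcome has an error $e$ with
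$$\sum_{l,t}S_{lt}(e)^2/s_t\le4\tau^2P'T/2500.\tag{2}$$
The rounded vector $a'$, together with $\tau$, lies in a deterministic set of size $e^{O(N)}$. Indeed, each head entry costs $O(L)$ bits, and the rest is a multiple of an integer vector of norm $O(\sqrt N)$.

*A fixed point of the net.* Suppose first that $a'$ has at least $\sqrt N$ nonzero entries. Let $V_{lt}=\sum_j(a_j')^21[|u_{jl}|\le s_t]$. Select the pair $(l,t)$ if
$$V_{lt}>0,\qquad V_{lt}\ge s_t\tau^2/4,\qquad V_{l,t+1}\le V_{lt}/2.$$

For each $l$, the first two conditions hold for all $t$ except with probability $e^{-N^{1/5}}$. To check the second, let $h$ be the least modulus in the head. The numbers $\min((a_j')^2,9h^2)$ have sum at least $\max(Nh^2/L,\tau^2/4)$, and Chernoff's bound applies to them. By Markov's inequality, the third condition has probability at least $1/2$ given the larger scales. So, except with probability $e^{-cPL}$, the number $n$ of selected pairs is at least $P'T/4$.

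Now condition on the $|u_{jl}|$. The signs in (1) are independent and uniform. The selected variables $Z_{lt}=S_{lt}(a')/\sqrt{V_{lt}}$ are symmetric with variance one. Their covariance matrix has norm at most $6$, because the selected $V_{lt}$ decrease geometrically in $t$. Hence the norm $|Z_-|$ of their negative parts is a convex $\sqrt6$-Lipschitz function of the signs, with $\mathbb E|Z_-|^2=n/2$.

Talagrand's inequality [14] gives such a function Gaussian tails about its median. Thus $|Z_-|^2\ge n/8\ge P'T/32$, except with probability $e^{-cPL}$. But if $a'$ comes from a solution, (1) and (2) give $|Z_-|^2\le32P'T/2500+o(1)$. For $C$ large, a union bound over the net excludes all these $a'$.

Only $e^{O(\sqrt NL)}$ points of the net have fewer than $\sqrt N$ nonzero entries, and they have $\tau=0$. For them, select the pairs $(l,0)$ with $V_{l0}>0$. The same argument then fails with probability $e^{-cP}$, which is enough. This proves Theorem 1(b). ∎

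## III. Mixture states

A Hebb rule adds one term for each pattern. A ranking that draws on several patterns might then score more than any single pattern. We choose a kernel for which this does not happen.

Regard $[0,1)$ as a circle, and let $|u|$ denote distance to zero. Put $\mathrm{saw}(u)=1-2u$ for $0<u<1$, and
$$\chi(u)=\sum_{n\ge1}\hat\chi(n)\sin2\pi nu,\qquad\hat\chi(n)=n^{-1/2}+\lambda e^{-n/K}.$$
We have $n^{-1/2}=\pi^{-1/2}\int_0^\infty e^{-ns}s^{-1/2}ds$ and $\sum_ne^{-ns}\sin2\pi nu=\sin2\pi u/(2\cosh s-2\cos2\pi u)$. Once $\lambda$ and $K$ are fixed, it follows that
$$0\le\chi(u)\le Cu^{-1/2}\quad(0<u<\tfrac12),\qquad\chi(u)\ge cu^{-1/2}\quad(0<u\le0.45).\tag{3}$$

Let $X_1,\dots,X_P$ be independent uniform points of the circle. Let $\vartheta$ be another uniform point, coupled to them in any way. These stand for the positions of a random item in the patterns and in a competitor. With $(X',\vartheta')$ an independent copy, define
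$$\mathcal F(\vartheta)=\sum_l\mathbb E\,\chi(X_l'-X_l)\,\mathrm{sgn}(\vartheta'-\vartheta).$$
Since $\chi$ has mean zero, sgn may be replaced by saw. Its Fourier series gives
$$\pi\mathcal F(\vartheta)=\sum_l\sum_{n,k\ge1}\frac{\hat\chi(n)}k\left(|c_l(n,k)|^2-|c_l(-n,k)|^2\right),\qquad c_l(n,k)=\mathbb Ee^{2\pi i(nX_l-k\vartheta)}.\tag{4}$$
A pure state $\vartheta=X_l$ has the value $\mathcal F^*=\sum_n\hat\chi(n)/(\pi n)$.

**Proposition 3.** *There are absolute constants $\lambda,K,c>0$ such that, for every $P$ and every coupling,*
$$\mathcal F(\vartheta)\le\mathcal F^*-c\Big(1-\max_l|c_l(1,1)|^2\Big).$$

*Proof.* Let $\vartheta_l$ be a conditionally independent copy of $\vartheta$ given $X_l$, drawn with fresh randomness. Choose $l$ to minimize $\mathbb E|\vartheta-\vartheta_l|^{1/2}$. Call the minimum $\Psi$, and write $\Delta=|\vartheta-\vartheta_l|$.

*Step 1: sharp cutoffs.* Fix $r\ge1$. Let $\Pi$ project onto the span of $e^{2\pi inX_l}$, $1\le|n|\le r$. Let $\Pi'$ be the sum of the corresponding projections for the other patterns. Put $u_k=\|\Pi e^{2\pi ik\vartheta}\|^2$ and $v_k=\|\Pi'e^{2\pi ik\vartheta}\|^2$. Bessel's inequality gives $u_k+v_k\le1$ and $\sum_{k\ge1}u_k\le r$.

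Let $a_k=(1/k-1/(r+1))_+$. The excess $\mathcal E_r=\sum_k(u_k+v_k)/k-\sum_{k\le r}1/k$ then satisfies
$$\mathcal E_r\le\sum_k\frac{v_k}k-\sum_ka_k(1-u_k)=\sum_k\frac{v_k}{\max(k,r+1)}-\sum_ka_k(1-u_k-v_k).\tag{5}$$
Write $\hat\chi(r)-\hat\chi(r+1)=\omega_r'+\omega_r''$, according to the two terms of $\hat\chi$. Then $\omega_r'\asymp r^{-3/2}$, $\sum_r\omega_r''\le\lambda$ and $\sum_{r\ge K}\omega_r''\ge c\lambda$. By (4),
$$\pi(\mathcal F-\mathcal F^*)\le\sum_r(\omega'_r+\omega''_r)\mathcal E_r-|c_l(-1,1)|^2.\tag{6}$$

*Step 2: the gain from the other patterns.* Let $g$ be a real unit vector in the range of $\Pi'$. It has mean zero and is independent of $\vartheta_l$. Also $\mathbb Eg^4\le3+2r$, so $\mathbb E|g|^3\le C\sqrt r$.

For an arc $I$, let $D$ be the event that exactly one of $\vartheta,\vartheta_l$ lies in $I$. Let $\varrho$ be the distance from $\vartheta_l$ to the ends of $I$. Then $\varrho\le\Delta$ on $D$, and $\mathbb E\varrho^{-3/4}\le C$. By Hölder's inequality,
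$$|\mathbb E1_I(\vartheta)g|\le\mathbb E1_D|g|\le(\mathbb E1_D\Delta^{3/8})^{2/3}(\mathbb E\varrho^{-3/4}\,\mathbb E|g|^3)^{1/3}.$$
A second application gives $\|\Pi'1_I(\vartheta)\|^2\le C(r\Pr D)^{1/3}\,\mathbb E1_D\Delta^{1/2}$. Here $\Pr D\le2|I|$. Splitting according to whether $\varrho\le\Psi^{2/3}$ also gives $\Pr D\le5\Psi^{2/3}$.

Sum over a partition of the circle into $m$ equal arcs, and average over its rotations. With $w_m(k)=2m\sin^2(\pi k/m)/(\pi k)^2$, we obtain
$$\sum_kw_m(k)v_k\le C\Psi\big(r\min(1/m,\Psi^{2/3})\big)^{1/3}.$$
Since $w_m(k)\ge c/m$ for $k\le m/2$, summing over dyadic $m$ yields
$$\sum_k\frac{v_k}k\le Cr^{1/3}\Psi^{7/6},\qquad\sum_k\frac{v_k}{\max(k,r+1)}\le C\Psi.\tag{7}$$

*Step 3: small $\Psi$.* We have $1-u_k\ge\mathbb E(1-\cos2\pi k\Delta)$. Therefore
$$\mathcal L:=\sum_r\omega_r'\sum_ka_k(1-u_k)\ge c\sum_kk^{-3/2}\,\mathbb E(1-\cos2\pi k\Delta)\ge c\Psi.$$
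Use the first form of (5) for $\omega'$ and the second for $\omega''$. By (7), the sum in (6) is at most $-\mathcal L+C\Psi^{7/6}+C\lambda\Psi$. Fix $\lambda$ and $\Psi_0$ so small that this is at most $-\mathcal L/2$ whenever $\Psi\le\Psi_0$. Neither choice involves $K$.

The term $r=1$ gives $\mathcal L\ge c(1-|c_l(1,1)|^2-|c_l(-1,1)|^2)$. The proposition now follows from (6) in this case.

*Step 4: $\Psi>\Psi_0$.* We show that a constant fraction of the weight is lost on every fine scale. This is in the spirit of the Friedgut–Kalai–Naor theorem [10].

Take a partition into $m$ equal arcs, with $m$ large. Let $\mathbf e\in\mathbb R^m$ be the basis vector indexed by the arc of $\vartheta$. For every pattern $j$,
$$Q_j:=\mathbb E\,|\mathbb E[\mathbf e\mid X_j]|^2-1/m\le\Pr(|\vartheta-\vartheta_j|\le1/m)\le1-\Psi_0/2.$$
If $\sum_jQ_j\ge1-\Psi_0/4$, we can thus split the patterns into two sets, each carrying at least $\Psi_0/8$ of this sum. Let $\mathbf p,\mathbf q$ be the conditional expectations of $\mathbf e$ given the two sets. They are independent probability vectors, and $\mathbb E\,\mathbf p\cdot\mathbf q=1/m$. Separating the coordinate of $\mathbf e$ from the others shows that
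$$|\mathbf p|^2|\mathbf q|^2\le\mathbf p\cdot\mathbf q+|\mathbf e-\mathbf p-\mathbf q|^2.$$
So $U=\mathbb E|\mathbf p|^2$ and $V=\mathbb E|\mathbf q|^2$ satisfy $UV\le1-U-V+3/m$. By orthogonality, $U$ and $V$ dominate the two partial sums of the $Q_j$.

In every case, then, $\sum_jQ_j\le1-c$ for large $m$. Averaging over rotations gives $\sum_kw_m(k)(1-u_k-v_k)\ge c$. Sum this over dyadic $m\le r$, using $\sum_mw_m(k)\le C\min(1/k,r/k^2)$. We get $\sum_ka_k(1-u_k-v_k)\ge c\log r-C$.

By (5) and (7), $\mathcal E_r\le C-c\log r$. The sum in (6) is at most $C-c\lambda\log K$, which is below $-1$ for $K$ large. ∎

## IV. Learning rule

Fix $\lambda,K$ as above, and put
$$R=L\log L,\qquad R_0=L(\log L)^{1/4},\qquad\rho=R/N,\qquad\Lambda=L^{30}.$$
Assume $P\le\varepsilon N/R$. Split the items into $q\ge100$ classes $V_\alpha$ of almost equal size. Split the patterns into $\lceil L\rceil$ groups of almost equal size. The constant $q$ will be large, and $\varepsilon$ small in terms of $q$. Terms $o(1)$ may depend on both, but $c$ and $C$ do not.

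A pair $i,j$ is *near* in pattern $l$ if $|x_{jl}-x_{il}|<\rho$, and *far* otherwise. It is *free* if it is far in every pattern. A *window* of pattern $l$ is a set of cyclically consecutive items.

Since $R_0\gg L$, Chernoff's bound gives the following whp, for all $l$, $i$ and all windows of $d\ge R_0$ items.

**(R)** The window spans an arc of length $(1+o(1))d/N$. It holds at most $2d/q$ items of each class, and at most $d/100$ items that are near $i$ in a pattern other than $l$.

The instance will be $A=A^0+A^1+A^2$. The first term is a bounded Hebb rule. The second reinforces the few items on which that rule fails. The third makes the scores of the patterns equal.

### A. Bounded Hebb couplings

We aim to make a displacement by $d$ places cost about $\mu(d)=b(d)\sqrt d$, where
$$b(d)=\max\Big\{\sqrt{\log L},\ \sqrt L\,\min\big(1,\max(\Lambda/d,\Lambda d/N)\big)^{1/8}\Big\}.$$
Thus $b=\sqrt L$ outside the middle range $[\Lambda,N/\Lambda]$, and $\int_1^Nb(d)^2\,\mathrm dd/d\le CR$. The function $\mu(d)$ increases, $\mu(d)/d$ decreases, and
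$$d\sqrt{L/N}\le\mu(d)(d/N)^{3/8}\qquad(d\le N).\tag{8}$$

For $u\in(-\frac12,\frac12]$ let $\phi(u)=b(N|u|)\chi(u)/\sqrt N$, and put
$$\gamma_0=e^{i\phi}\,1[|u|\ge\rho],\qquad\gamma_+=1-1[-\rho<u<0],\qquad\gamma_-=1-1[0<u<\rho],$$
$$B(u_1,\dots,u_P)=\mathrm{Im}\prod_k\gamma_0(u_k)+\prod_k\gamma_+(u_k)-\prod_k\gamma_-(u_k).$$
Set $A^0_{ij}=B(x_j-x_i)$ for items of different classes, and $A^0_{ij}=0$ otherwise.

Between classes, a free pair receives the sine of the Hebb sum. Any other pair receives $\pm1$ if the patterns in which it is near agree on its orientation, and $0$ if they conflict. So a near pair never has the wrong sign.

Let $\Phi(u)=\min(1,\sqrt{L/N}\,|u|^{-5/8})$. By (3), each of the three functions $\gamma$ satisfies
$$|\gamma-1|\le C\Phi,\qquad\|\gamma-1\|_2^2\le CR/N,\qquad1-CR/N\le\mathbb E\gamma\le1.\tag{9}$$
In particular, $z=(\mathbb E\gamma_0)^{P-1}\in[\frac12,1]$.

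If $i,j$ lie in different classes and are far in pattern $l$, the mean of $A^0_{ij}$ given that pattern is $z\sin\phi(x_{jl}-x_{il})$. Let the *crosstalk* $W^0_{ij}$ be $A_{ij}^0$ minus this mean, and put $W^0_{ij}=0$ on all other pairs. It depends on $l$. Let $\widetilde W$ be the conditional expectation of $W^0$ given pattern $l$ and all patterns outside the group of $l$.

### B. Reinforcement

For $i\notin V_\alpha$, define a flag $f_{li\alpha}\in\{0,1\}$. It equals $1$ if, for some sign and some power $u$ of $1+1/L$ in $[\Lambda/(4N),4/\Lambda]$,
$$\Big|\sum_{j\in V_\alpha:\ 0<\pm(x_{jl}-x_{il})\le u}\widetilde W_{ij}\Big|>\varepsilon^{1/4}\sqrt{Nu\log L}.\tag{10}$$
Given the other groups and the coordinates of $V_\alpha$, the flag is a function $f(x_{il})$. The classes and groups serve to secure this independence.

*Flags are rare.* On far pairs, $\widetilde W_{ij}=\mathrm{Im}[e^{i\phi(x_{jl}-x_{il})}\zeta_j]+\zeta_j'$, where $\zeta_j,\zeta'_j$ depend only on the other groups. Given $x_i$, these are independent over $j$, bounded and centred, with variance at most $C\varepsilon$. So, except with probability $N^{-10}$,
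$$\Big|\sum_j\zeta_j\Big|+\Big|\sum_j\zeta'_j\Big|\le L\sqrt N,\qquad\sum_j(|\zeta_j|^2+|\zeta'_j|^2)\le C\varepsilon N.$$
Condition on such values and on $x_{il}$. The sum in (10) has independent bounded terms, mean $o(\sqrt{Nu})$ and variance at most $C\varepsilon Nu$. There are $O(L^2)$ values of $u$. For small $\varepsilon$, Bernstein's inequality therefore bounds the flag probability by $L^{-30}$.

The integrals $\int f_{li\alpha}(x)\,dx$ are conditionally independent as $l$ ranges over a group. Hence, except with probability $2N^{-10}$,
$$\sum_{l\in\text{group}}\int f_{li\alpha}\le2NL^{-30}.\tag{11}$$

*The added couplings.* Let
$$\psi(u)=\mathrm{sgn}(u)\,L\,(N|u|+\Lambda)^{-1/2}\,1[\rho\le|u|\le4/\Lambda].$$
Then $\|\psi\|_\infty\le L^{-14}$, $\|\psi\|_1\le CL^{-14}N^{-1/2}$, $\|\psi\|_2^2\le CL^3/N$ and $|\psi|\le L^{-2}\Phi$.

Call a kernel *degenerate* if its integral in each variable vanishes. For each flag we construct
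$$h(x,y)=f(x)\psi(y-x)+h'(x,y),\qquad|h'|\le C\|\psi\|_1,$$
which is degenerate, vanishes for $|y-x|<\rho$, and is orthogonal to $\mathrm{saw}(y-x)$.

First subtract from $\psi$ a multiple of $\mathrm{saw}(u)1[|u|\ge\rho]$, to make it orthogonal to saw. The resulting kernel has zero integral in $y$. Its integral $m(y)$ in $x$ has mean zero and modulus at most $C\|\psi\|_1$. Next subtract $(g(y)+g'(x))1[|y-x|\ge\rho]$, where $g,g'$ have mean zero and solve
$$(1-2\rho)g-\nu*g'=m,\qquad(1-2\rho)g'-\nu*g=0,\qquad\nu=1[|u|<\rho].$$
A Neumann series gives a solution bounded by $2\|m\|_\infty$. The result has the required properties.

For a free pair in different classes, put
$$A^1_{ij}=\sum_k\ \sum_{\alpha:\ i,j\notin V_\alpha}\big[h_{ki\alpha}(x_{ik},x_{jk})-h_{kj\alpha}(x_{jk},x_{ik})\big].$$
Put $A^1_{ij}=0$ otherwise.

*The view from pattern $l$.* Write
$$A^0+A^1=G+W+Y,\qquad W=W^0+W^1.$$
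Here $W^1$ collects the terms of $A^1$ with $k\ne l$, and $Y$ collects the terms $h'$ with $k=l$. Both $W$ and $Y$ vanish on pairs near in $l$, and $|Y_{ij}|=o(N^{-1/2})$.

The *signal* $G_{ij}$ is zero or has the sign of $u=x_{jl}-x_{il}\in(-\frac12,\frac12)$. It satisfies $|G_{ij}|\le C\Phi(u)$. Suppose that $i,j$ lie in different classes and are far in all other patterns. Then
$$|G_{ij}|=1\quad(|u|<\rho),\qquad|G_{ij}|\ge c\,\frac{\mu(N|u|)}{N|u|}\quad(\rho\le|u|\le0.45).\tag{12}$$
If in addition $f_{li\alpha}=1$ and $j\notin V_\alpha$, then $|G_{ij}|\ge|\psi(u)|$.

### C. Crosstalk estimates

We need an exponential inequality for degenerate double sums. It is related to those of [12], but allows kernels that depend on the past.

**Lemma 4.** *Let $S,T$ be disjoint sets of at most $t$ items, and let $X_k=\sum_{i\in S,j\in T}\kappa_{kij}(x_{ik},x_{jk})$. Suppose that the kernels are degenerate and are determined before the $k$-th coordinates of $S\cup T$ are revealed. Suppose also that $|\kappa_{kij}(x,y)|\le\Theta(y-x)$ and $\sum_k\|\kappa_{kij}\|_2^2\le v$.*

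*Let $D\ge t\|\Theta\|_1+\|\Theta\|_\infty$. Let $\mathcal G$ be the event that $\sum_{j\in T}\Theta(x_{jk}-x)\le D$ for all $x$ and $k$. Then, for $p>0$,*
$$\Pr\Big(\mathcal G,\ \big|\textstyle\sum_kX_k\big|>C\sqrt{v|S||T|p}+CDp\Big)\le2e^{-p}.$$
*If $|T|=1$, this holds without $\mathcal G$, with $D=\|\Theta\|_\infty+\sqrt{|S|}\,\|\Theta\|_2$.*

*Proof.* Fix $k$, condition on the past, and let $|\beta|\le1/(8D)$. In the Hilbert space $(L^2)^S$ put $\xi_j=(\kappa_{kij}(\cdot,x_{jk}))_{i\in S}$. On the part of $\mathcal G$ concerning $k$, averaging over the coordinates of $S$ bounds the mean of $e^{\beta X_k}$ by $\exp(\beta^2\|\sum_j\xi_j\|^2)$.

Now integrate out the $\xi_j$ one at a time, keeping the bound in $\mathcal G$ for the remaining items. Let $M$ be the sum of the remaining vectors. Then
$$|\langle M,\xi_j\rangle|\le D^2,\quad\|\xi_j\|^2\le D^2,\quad\mathbb E\langle M,\xi_j\rangle=0,\quad\mathbb E\langle M,\xi_j\rangle^2\le D^2\|M\|^2/t.$$
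For $0\le aD^2\le1/3$, the inequality $e^y\le1+y+y^2$ on $[-1,1]$ gives
$$\mathbb Ee^{a\|M+\xi_j\|^2}\le\exp\big(a(1+3/t)\|M\|^2+2a\,\mathbb E\|\xi_j\|^2\big).$$
Over at most $t$ steps, $a$ grows by a factor at most $e^3$. So the truncated mean of $e^{\beta X_k}$ is at most $\exp(41\beta^2\sum_{ij}\|\kappa_{kij}\|_2^2)$. The usual supermartingale argument over $k$ finishes the proof. If $|T|=1$, then $M=0$, and we need only $\|\Theta\|_\infty\le D$ and $\|\xi_j\|\le D$. ∎

Write $W(S,T)=\sum_{i\in S,j\in T}W_{ij}$.

**Lemma 5.** *Whp the following hold for every pattern $l$.*

*(a) The entries of $W$ are bounded by $C$. Let $R_0\le m\le M\le N$. Let $S$ and $T$, of sizes $s$ and $t$, lie in windows of at most $8M$ and $m$ items respectively. Then*
$$|W(S,T)|\le C\big(s\mu(M)+t\mu(m)\big)(t/M)^{1/16}\big(\sqrt\varepsilon+(t/N)^{1/8}\big).$$

*(b) For every item $i$ and every window $I$ of $d$ items, $|W(\{i\},I)|\le C\sqrt{\varepsilon dL}+CL$. Suppose moreover that $I$ starts or ends at $i$, that $\Lambda\le d\le N/\Lambda$, and that all $f_{li\alpha}$ vanish. Then $|W(\{i\},I)|\le Cq\varepsilon^{1/4}\mu(d)$.*

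*(c) The row sums of $A^1$ are $o(\sqrt N)$, and $\max_{S,T}|A^1(S,T)|=o(N^{3/2})$.*

*Proof.* Condition on pattern $l$, so that its windows are fixed.

*Occupancy.* Whp, for every $T$ as in (a), every $k\ne l$ and every $x$,
$$\sum_{j\in T}\Phi(x_{jk}-x)\le CD,\qquad D=\mu(m)(t/N)^{3/8}+\log m.\tag{13}$$
Indeed, an arc of length $u$ in pattern $k$ holds at most $C(mu+L)$ items of the window. The sum is therefore at most $CL+C\sqrt{L/N}\,m^{5/8}t^{3/8}$. By (8), this proves (13) for $m>N^{1/10}$. For smaller $m$, a union bound shows that every arc of length $2N^{-1/2}$ holds at most $20$ items of the window. The more distant items contribute $o(1)$. For $m=N$, (13) also holds with $k=l$.

*Martingales.* Reveal the patterns $k\ne l$ in turn. Because $B$ is built from products, each increment of $W^0_{ij}$ is a combination of the kernels $\gamma(y-x)-\mathbb E\gamma$, with bounded predictable coefficients. By (9), Lemma 4 applies with $\Theta=C\Phi$ and $v=C\varepsilon$. The same is true of $\widetilde W$. For $W^0-\widetilde W$, which involves only one group, we can take $v=C\varepsilon/L$.

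Split $W^1$ into $O(q^3L)$ pieces, according to the group, the class $V_\alpha$, the classes of $i$ and $j$, and which of $i,j$ carries the flag. For one piece, condition also on the other groups and on $V_\alpha$. The terms $h_k=h_{ki\alpha}(x_{ik},x_{jk})$ are then independent over the group, centred, and bounded by $2L^{-14}$. By (11), their variances sum to at most $L^{-26}$. So whp all their partial sums are at most $L^{-2}$ in modulus.

Taking into account the restriction to free pairs, the increment of this piece at pattern $k$ is
$$\omega\Big[h_k+\big(2\rho-1[i,j\text{ near in }k]\big)\sum_{k'<k}h_{k'}\Big],$$
with $\omega$ predictable and $|\omega|\le1$. This kernel is degenerate. After truncating the partial sums, Lemma 4 applies with $\Theta=CL^{-2}\Phi$ and $v=CL^{-5}$. The same bound on the partial sums shows that the entries of $W$ are bounded.

*Part (a).* Averaging over random bipartitions of the items reduces the claim to disjoint sets. Suppose first that $s\le t$. A union bound in Lemma 4, with $p=C(t\log(eM/t)+L)$, gives $|W(S,T)|\le C\sqrt{\varepsilon stp}+CDp$. The pieces of $W^1$ contribute a vanishing fraction of this.

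We also have $|W(S,T)|\le Cst$ and $p\le Ct\log(eN/t)$. Hence $|W(S,T)|$ is at most a constant times
$$\sqrt{\varepsilon st}\,\sqrt{t\log(eM/t)}+t\mu(m)(t/N)^{1/4}+\sqrt{stL}\,\log M+t\log^2M.$$
Let $\mathcal B=s\mu(M)+t\mu(m)$. Weighted arithmetic–geometric means, with $\mu(m)\ge\max(L,\sqrt m)$, give
$$\mathcal B\ge\sqrt{st}\,(Mm)^{1/4},\qquad\mathcal B\ge\sqrt{stL}\,M^{1/4},\qquad\mathcal B\ge tM^{1/8}.$$
The first term is thus at most $C\sqrt\varepsilon\,\mathcal B(t/M)^{1/8}$, and the second at most $\mathcal B(t/N)^{1/4}$. The last two are $o(\mathcal BM^{-1/16})$. If $s>t$, split $S$ into at most $2s/t$ sets of size at most $t$ and add the bounds.

*Part (b).* Use the singleton case of Lemma 4, with $p=CL$ and $\|\Phi\|_2\le N^{-1/3}$. On a window of $d$ items, the row sums of $W^0$ and $\widetilde W$ are at most $C\sqrt{\varepsilon dL}+CL$. Those of $W^0-\widetilde W$ are at most $C\sqrt{\varepsilon d}+CL$. Those of $W^1$ are $o(\sqrt d+L)$. This proves the first claim.

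For the second, (R) shows that $I$ differs from an arc tested in (10) by a window of at most $Cd/L$ items. So the row sum of $\widetilde W$ is at most $Cq\varepsilon^{1/4}\sqrt{d\log L}+C\sqrt{\varepsilon d}+CL$, which suffices.

*Part (c).* For $W^1$, use the estimates on the pieces with $m=t=N$. The terms with $k=l$ have absolute row sums at most $CqN\|\psi\|_1=o(\sqrt N)$, by (R). ∎

### D. Equalizing the scores

Put $U=\frac12z\sqrt L\,N^{3/2}$.

**Lemma 6.** *Whp there is an antisymmetric $A^2$, supported on free pairs and with entries at most $C\sqrt{\varepsilon L/N}$ in modulus, such that $A=A^0+A^1+A^2$ has zero row sums and all patterns have the same score*
$$F_0=(1-1/q+o(1))\,U\mathcal F^*.$$

*Proof.* Let $J^l_{ij}=\mathrm{saw}(x_{jl}-x_{il})$, and write $\langle A,J^l\rangle=\sum_{i<j}A_{ij}J^l_{ij}$. If $A$ has zero row sums, this equals $F(\pi_l)$. Define $F_0=\mathbb E\langle A^0,J^l\rangle$. It has the stated size because
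$$\big\|\,\mathbb E[B\mid u_l]-z\sqrt{L/N}\,\chi\,\big\|_1=o(\sqrt{L/N}).\tag{14}$$

By Bernstein's inequality and Lemma 5(c), the row sums $r_i$ of $A^0+A^1$ are at most $C\sqrt{\varepsilon NL}$ in modulus.

Put $y_l=\langle A^0+A^1,J^l\rangle-F_0$. Then $\mathbb Ey_l^2=O_q(N^2)$, for three reasons.

- The terms from $A^0$ are bounded and pairwise independent.
- Within a piece of $W^1$, distinct entries are conditionally orthogonal and have mean square $O(L^{-26})$.
- A piece with $k=l$, given the other patterns and $V_\alpha$, is a double sum whose terms are bounded and centred, since $h$ is orthogonal to saw. Their conditional means given one variable are $O(\|\psi\|_1)$. Its variance is $O(N^2+N^3\|\psi\|_1^2)$.

As $P=o(N)$, whp $|y|\le N^{3/2}$.

For $v\in\mathbb R^P$ and $w\in\mathbb R^N$, put
$$\Sigma=\sum_{i<j\text{ free}}\Big|\sum_lv_lJ^l_{ij}+w_i-w_j\Big|.$$
By linear programming duality, it suffices to prove $|v\cdot y+w\cdot r|\le C\sqrt{\varepsilon L/N}\,\Sigma$. Since $\sum_ir_i=0$, we may assume that $w$ has median zero. It is then enough to show
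$$\Sigma\ge cN^2|v|+cN\|w\|_1.\tag{15}$$

Around a triangle of items the $w$ terms cancel, and the $J^l$ add up to independent uniform signs $o_l$. The Paley–Zygmund inequality gives $\Pr(|v\cdot o|\ge|v|/2)\ge3/16$. These events form a class of VC dimension $O(P)=o(N)$. Apply the uniform law to $\lfloor N/3\rfloor$ disjoint triangles, and average over all such families. Whp, for all $v$, the event holds for a fraction at least $3/16-o(1)$ of all triangles.

By (R), at most a fraction $0.04$ of the triangles contain a pair that is not free. Each pair lies in fewer than $N$ triangles, so $\Sigma\ge cN^2|v|$.

Given $x_i$, the matrix $(J^l_{ij})_{l,j}$ has independent bounded centred entries. Its norm is at most $C\sqrt N$, except with probability $e^{-N}$ [14]. Hence $\sum_{ij}|\sum_lv_lJ^l_{ij}|\le CN^2|v|$, and so $\sum_{\text{free}}|w_i-w_j|\le C\Sigma$. Every item has at least $N/3$ free partners on the opposite side of the median, ties included. This gives (15). ∎

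## V. Stability analysis

Since $A$ has zero row sums, $F$ is invariant under cyclic rotation of the ranking. Define the overlap
$$m_l(\sigma)=\Big|\frac1N\sum_je^{2\pi i(x_{jl}-\sigma(j)/N)}\Big|.$$

### A. Competitors close to a pattern

**Proposition 7.** *There is an absolute $\delta>0$ such that, for $q\ge100$ and $\varepsilon$ small in terms of $q$, the following holds whp. If $m_l(\sigma)\ge1-\delta$, then $F(\sigma)\le F_0$. Equality forces $\sigma$ to be related to $\pi_l$ as in Theorem 1(a).*

*Proof.* Label the items by their places in $\pi_l$, and extend all matrices periodically to $\mathbb Z^2$. After a rotation, $\sigma$ lifts to a bijection of $\mathbb Z$ with $\sigma(j+N)=\sigma(j)+N$ and $|\sigma(j)-j|\le N/2$. Moreover, $|\sigma(j)-j|\le\eta N$ for all but $\eta N$ *exceptional* items per period, where $\eta\to0$ as $\delta\to0$. All sums below are taken modulo simultaneous shifts by $N$.

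An inversion is a pair $i<j$ with $\sigma(i)>\sigma(j)$. Undoing the inversions by adjacent swaps gives
$$F(\pi_l)-F(\sigma)=2\sum_{\text{inversions}}A_{ij}.\tag{16}$$

*Displacements.* For $\tau\in\mathbb Z$, let $y(\tau)$ be the least integer $y$ minimizing the size of the symmetric difference between $\{j:\sigma(j)\le\tau\}$ and $(-\infty,y]$. The increments of this size in $y$ do not increase with $\tau$, so $y(\tau)$ is nondecreasing. Also $|y(\tau)-\tau|\le C\eta N$.

Put $d_i=|y(\sigma(i))-i|$. Choose periodically points $y_i\in(y(\sigma(i)),y(\sigma(i))+1)$ that are ordered as $\sigma$ prescribes. Three facts follow.

- An inversion has $j-i\le d_i+d_j$.
- We have $d_i\le(\frac12+C\eta)N$ always, and $d_i\le C\eta N$ unless $i$ is exceptional.
- By minimality, $i$ is inverted with at least $d_i/2$ of the $d_i$ items next to it on the side of $y_i$.

Call $i$ *large* if $d_i\ge R_0$, and *small* otherwise. Put $\mathcal M=\sum_{i\text{ large}}\mu(d_i)$. Call $i$ *flagged* if $\Lambda\le d_i\le N/\Lambda$ and some $f_{li\alpha}=1$. Put $\mathcal M'=\sum_{i\text{ flagged}}\sqrt{d_i}$.

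*The signal.* Take a large item $i$ and its $d_i/2$ inverted partners. Discard those in its own class and, if it is flagged, those in one class $V_\alpha$ with $f_{li\alpha}=1$. Discard also those near $i$ in another pattern, and those separated from $i$ by an arc longer than $0.45$. By (R), at least $d_i/4$ remain. By (12), each contributes at least $c\mu(d_i)/d_i$. If $i$ is flagged, all but $O(R)$ of them contribute at least $cL/\sqrt{d_i}$.

An inversion can have $G_{ij}<0$ only if it spans more than half of the circle. Then one of its ends has moved by at least $N/5$, and has $d_i\ge N/6$. The other end is exceptional, or is at distance $(\frac12+O(\eta))N$. So each such $i$ has at most $C\eta N$ partners of this kind. By (13), they contribute at most $C\eta^{3/8}\mu(N)$ in modulus. For small $\eta$, therefore,
$$\sum_{\text{inversions}}G_{ij}\ge c\mathcal M+cL\mathcal M'.\tag{17}$$

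*The small terms.* An inversion between two small items is near in pattern $l$, and there $W$, $Y$ and $A^2$ vanish. There are at most $4\sum_{i\text{ large}}d_i$ other inversions. By (8), $Y+A^2$ contributes at most $C\sqrt\varepsilon\,\mathcal M$ in modulus.

*The crosstalk.* Give a large item the scale $M_i$, the least number $N2^{-n}$ that is at least $d_i$. Give small items the scale zero. Let $\varpi_{ij}$ be $1$, $\frac12$ or $0$ according as $M_i$ is greater than, equal to or less than $M_j$. Put $\iota_j(u)=1[u<y_j]-1[u<j]$. For $i\neq j$,
$$1[y_j<y_i]-1[j<i]=\iota_i(j)-\iota_j(y_i).$$
Multiply by $\varpi_{ij}W_{ij}$ and sum. Using antisymmetry and $\varpi_{ij}=1-\varpi_{ji}$, we find
$$\begin{aligned}\sum_{\text{inversions}}W_{ij}={}&\sum_{i\text{ large}}\sum_jW_{ij}\,\iota_i(j)-\sum_{i\text{ large}}\ \sum_{j\text{ small}}W_{ij}\,\iota_j(y_i)\\&+\sum_{i,j\text{ large}}\varpi_{ij}W_{ij}\big(\iota_j(i)-\iota_j(y_i)\big).\end{aligned}\tag{18}$$

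By Lemma 5(b), the first term is at most $(Cq\varepsilon^{1/4}+o(1))\mathcal M+C\sqrt L\,\mathcal M'$ in modulus.

In the second term, each $i$ has $O(R_0)$ nonzero summands, and none unless $d_i\ge R/2$. Since $R_0=o(\mu(R/2))$, this term is $o(\mathcal M)$.

For the third term, fix scales $m\le M$. Tile the circle with windows of between $m/3$ and $m$ items. Let $T$ be the set of items of scale $m$ in one window, and note that $t=|T|\le C\eta N$. Let $u_i$ stand for either $i$ or $y_i$. Let $S$ consist of the $s$ integers $i$ of scale $M$ with $u_i$ within $m+1$ of that window. They lie in an interval of length $8M$. If this interval wraps around the circle, split $S$ into boundedly many sets of distinct items.

We must bound sums of the form $\sum_{S\times T}W_{ij}1[u_i<u_j']$, where $u_j'$ is $j$ or $y_j$. Split $T$ at the median of the $u'_j$, and split $S$ at the same point. This produces one full rectangle, one empty rectangle and two sums of the same form.

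Iterate. At depth $n$ the rectangles have disjoint row sets, and disjoint column sets of size at most $\lceil t2^{-n}\rceil$. Summing Lemma 5(a) over the depths gives the bound
$$C\big(s\mu(M)+t\mu(m)\big)(m/M)^{1/16}(\sqrt\varepsilon+\eta^{1/8}).$$
For given $m$ and $M$, each item occurs in boundedly many sets $S$ and $T$. Summing over windows and scales, the third term is at most $C(\sqrt\varepsilon+\eta^{1/8})\mathcal M$ in modulus.

Now choose the absolute constant $\eta$ small, and then $\varepsilon$ small in terms of $q$. Equations (16)–(18) give $F(\pi_l)-F(\sigma)\ge c\mathcal M$. If equality of scores holds, no item is large. Then every inversion has $j-i<2R_0\le\log^2N$, which gives the stated form of $\sigma$. ∎

### B. Distant competitors

**Proposition 8.** *For every $\delta>0$, if $q$ is large and then $\varepsilon$ is small, whp every ranking with $F(\sigma)\ge F_0$ has $\max_lm_l(\sigma)\ge1-\delta$.*

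*Proof.* We reduce the claim to Proposition 3. Cut $\sigma$ into $n$ consecutive blocks $S_1,\dots,S_n$ of almost equal size, where $n$ is a large constant.

*Pairs within a block.* Apply Lemma 5(a) to $W$ and (13) to $G$, with $m=M=N$, and use the entrywise bounds on $Y$ and $A^2$. For $|S|,|T|\le t$ this gives
$$|A(S,T)|\le Ct\sqrt{LN}\,(t/N)^{1/16}.$$
By repeated halving, the pairs within blocks contribute at most $Cn^{-1/16}U$ to $F(\sigma)$.

*Linearization.* Let $\Upsilon$ be an odd function on the $P$-dimensional torus, and let $\|\hat\Upsilon\|_\infty$ be the largest modulus of a Fourier coefficient. For any fixed set of $N'$ items,
$$\max_{S,T}\Big|\sum_{i\in S,j\in T}\Upsilon(x_j-x_i)\Big|\le CN'^2\|\hat\Upsilon\|_\infty+\mathcal R,\qquad\mathcal R\ge0,\quad\mathbb E\mathcal R\le CN'^{3/2}\|\Upsilon\|_2.\tag{19}$$
This is the sampling argument of [13], which we recall. By random bipartition, we may take $S$ and $T$ inside two fixed disjoint sets. Put $f_T(x)=\sum_{j\in T}\Upsilon(x_j-x)$. By symmetrization and contraction, $\sum_i|f_T(x_i)|\le N'\|f_T\|_1$ uniformly in $T$, up to an error of mean $CN'^{3/2}\|\Upsilon\|_2$.

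Next, $\|f_T\|_1\le\sup_{|g|\le1}\sum_j|(\Upsilon*g)(x_j)|$. The same argument bounds this by $N'\sup_g\|\Upsilon*g\|_1\le N'\|\hat\Upsilon\|_\infty$, up to an error of mean $C\sqrt{N'}\|\Upsilon\|_2$. This proves (19).

For a large constant $n'$, let $H(u)=\sum_l\sum_{k\le n'}\hat\chi(k)\sin2\pi ku_l$. By (9), the Fourier coefficients of $B$ that involve two or more patterns are $O(L/N)$. Those that involve one pattern are controlled by (14). So $\Upsilon=B-z\sqrt{L/N}\,H$ satisfies
$$\|\hat\Upsilon\|_\infty\le(\hat\chi(n')+o(1))\sqrt{L/N},\qquad\|\Upsilon\|_2\le2.$$
Apply (19) to this $\Upsilon$, and also to $B$ on each class, where $A^0$ was set to zero. Together with Lemmas 5(c) and 6, we obtain whp, for all $\sigma$,
$$\frac{F(\sigma)}U\le\frac2{N^2}\sum_{a<a'}\ \sum_{i\in S_a,\,j\in S_{a'}}H(x_j-x_i)+\mathrm{err},\tag{20}$$
where $\mathrm{err}=Cn^{-1/16}+Cn^2(\hat\chi(n')+1/q+\sqrt\varepsilon)+o(1)$.

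*Passage to the continuum.* Let $Z(x)$ be the vector of orthonormal functions $1$, $\sqrt2\cos2\pi kx_l$, $\sqrt2\sin2\pi kx_l$, for $l\le P$ and $k\le n'$. The main term of (20) is a bounded quadratic form in the vectors $v_a=N^{-1}\sum_{j\in S_a}Z(x_j)$.

Consider all families $(\mathbb E[1_{\mathbf a=a}Z(X)])_{a\le n}$, where $\mathbf a$ is a random label coupled to a uniform $X$. They form a convex set with support function $\mathbb E\max_a\langle g_a,Z(X)\rangle$. The distance from $(v_a)$ to this set is therefore at most
$$\sup_{|g|\le1}\Big[\frac1N\sum_j\max_a\langle g_a,Z(x_j)\rangle-\mathbb E\max_a\langle g_a,Z(X)\rangle\Big].$$
This quantity does not depend on $\sigma$. The vector contraction inequality [15] bounds the Rademacher average of a Lipschitz function of $n$ linear forms by a constant times the sum of their Rademacher averages. So its mean is $O(n\sqrt{Pn'/N})=o(1)$.

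Thus whp every $\sigma$ has a label $\mathbf a$ that reproduces $(v_a)$ up to $o(1)$. Changing $\mathbf a$ on an event of probability $o(1)$, we may make it uniform. Let $\vartheta=(\mathbf a-1+\upsilon)/n$, with $\upsilon$ uniform on $[0,1)$ and independent. The main term of (20) then differs from $\mathcal F(\vartheta)$ by at most $n^2\hat\chi(n')+o(1)$. Also $m_l(\sigma)\ge|c_l(1,1)|-C/n-o(1)$ for every $l$.

If $F(\sigma)\ge F_0$, it follows that $\mathcal F(\vartheta)\ge\mathcal F^*-C\,\mathrm{err}$. Choose $n$ large, then $n'$ and $q$ large, and finally $\varepsilon$ small. Proposition 3 gives $\max_lm_l(\sigma)\ge1-\delta$. ∎

Take $\delta$ from Proposition 7 and apply Proposition 8. The maximum of $F$ is $F_0$, every pattern attains it, and every maximizer has the stated form. Since $F_0>0$, the instance is nonzero. This proves Theorem 1(a). ∎

## VI. The travelling salesman problem

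If some edge is unused, give it length one and give all other edges length zero. This instance is nontrivial and makes all the given tours optimal.

A uniform tour avoids $k$ prescribed edges with probability $1-2k/(N-1)+O_k(N^{-2})$. By the method of moments, the number of unused edges at $P=\lfloor NL+xN/2\rfloor$ is asymptotically Poisson with mean $e^{-x}/2$. It remains to show that whp no nontrivial instance survives once every edge has been used.

Whp the first $\lceil NL/2\rceil$ tours are drawn before that time. Orient each at random, and write $a^+$ for the successor of city $a$. For a fixed $a$, the empirical law of $a^+$ over these tours has expected $\ell^1$ distance $O(L^{-1/2})$ from the uniform law on the other cities. By McDiarmid's inequality, whp this distance is $o(1)$ for all $a$.

Suppose that a nontrivial instance $d$ makes all the tours optimal. Adding $u_a+u_b$ to $d(a,b)$ changes all tour lengths equally. We may therefore assume that $d$ has zero diagonal and zero row sums, and that $\max|d|=1$. For every $a$, the average of $d(a,a^+)$ over the first tours is then $o(1)$. Their common length $\mathcal T$ is thus $o(N)$.

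Optimality under the exchange of two edges gives, for $a\ne b$,
$$d(a,a^+)+d(b,b^+)\le d(a,b)+d(a^+,b^+).\tag{21}$$
Summing over $b$ gives $(N-2)d(a,a^+)+\mathcal T\le0$. Since every edge is used, $\max d\le o(1)$. Averaging (21) over the first tours now gives $d(a,b)\ge-o(1)$ for all $a,b$. This contradicts $\max|d|=1$ and proves Theorem 2. ∎

## VII. Conclusion

The two problems studied here have about $N^2/2$ parameters each, and configuration entropy $(1+o(1))N\log N$. Yet their capacities differ by a factor $(\log N)^{2+o(1)}$. Tours can be stored for as long as one edge remains unused. A ranking must hold each item in place on about $\log N$ length scales, and each scale consumes part of that item's $N-1$ couplings.

We expect the upper bound in Theorem 1 to give the true order. The factor $\log\log N$ enters the construction twice. It makes failures of the Hebb rule rare enough for one round of reinforcement, and it pays for stronger couplings on the shortest and longest scales. Removing it, and finding an analogue of the constant $\alpha_c$ of [1], remain open.
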